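# Approximate Separable Non-negative Matrix Factorization in Sublinear Time: The Rank Exponent Is 3/2 under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative Matrix Factorization (NMF) of an $m\times n$ matrix $A$ of rank $k$ is easy when $A$ is separable and can be read in full. Chen, Li, Sun, Yuan and Zhang gave a quantum-inspired algorithm that only samples $A$. Its analysis uses a gap assumption, and they left the dependence on $k$ and the noise tolerance for future work. We study what is possible without that assumption, when any non-negative factorization of inner dimension $k$ with small Frobenius error is accepted.

Under the randomized Exponential Time Hypothesis (ETH), reaching error $\epsilon_0\|A\|_F$, for an absolute constant $\epsilon_0>0$, takes time $\min\{m/\mathrm{poly}(k),\,2^{k^{3/2}/\mathrm{polylog}\,k}\}$ in their sample model. This holds even if $A$ is exactly separable, has $O(k)$ columns and has condition number at most $k$. The exponent $3/2$ is optimal. For every matrix, an implicit factorization whose error is within $\epsilon\|A\|_F$ of the best can be found in time $2^{O(k^{3/2}\epsilon^{-2}\log(k/\epsilon))}+\mathrm{poly}(k/\epsilon)\log(mn)$.

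## 1 Introduction

In NMF we are given $A\in\mathbb R_{\ge0}^{m\times n}$ and an integer $k$, and we seek a solution of

$$\min_{W\in\mathbb R_{\ge0}^{m\times k},\ H\in\mathbb R_{\ge0}^{k\times n}}\|A-WH\|_F .$$

The rows of $H$ are the parts from which the data are built, such as topics or spectra. The problem is NP-hard [Vav09]. It becomes easy when $A$ is *separable* [DS03], meaning that $k$ rows of $A$, the *anchors*, generate all the others. One can then find the anchors in polynomial time by reading every row [AGKM12, GV14].

This paper asks whether separability still helps an algorithm that cannot read every row. An anchor may be a single row among $m$, so such an algorithm cannot always locate it. But a good factorization need not use the anchors, and a small sample contains enough information to determine one. The question is how much time it takes to compute it.

### 1.1 Related work

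Frieze, Kannan and Vempala [FKV04] used $\ell_2$-norm sampling to compute low-rank approximations with additive error $\epsilon\|A\|_F$. Tang [Tan19] turned this into a method for simulating quantum algorithms. Du et al. [DLL+18] proposed a quantum algorithm for separable NMF, and Chen et al. [CLS+19] gave a classical counterpart with running time $\mathrm{poly}(k,\kappa,\log mn)$, where $\kappa$ is the condition number. Both aim at an exponential speedup for $k=O(\log mn)$. Their analyses assume that, after a random projection, the two largest sampling probabilities are well separated.

Mande and Shao [MS24] proved polynomial query lower bounds for other problems in this model. Query arguments cannot give an exponential bound for our problem, because $\mathrm{poly}(k/\epsilon)$ queries suffice (Theorem 2).

For general matrices, exact NMF takes time $(mn)^{O(k^2)}$ for fixed $k$ [Moi16], and it cannot be solved in time $(mn)^{o(k)}$ under ETH [AGKM12]. Minimizing the error exactly is NP-hard already for $k=2$ [Van26]. If error $\epsilon\|A\|_F$ is achievable, the algorithm of [AGKM12] reaches error $O(\epsilon^{1/2}k^{1/4})\|A\|_F$ in time $2^{\mathrm{poly}(k\log(1/\epsilon))}\mathrm{poly}(m,n)$. We know of no earlier matching bounds for additive error.

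We prove the lower bound in the abstract (Theorem 1), and we match its exponent with an algorithm that tolerates arbitrary noise (Theorem 2). For a small constant error, this locates a threshold in the rank. For every fixed $\delta>0$:

- If $k\le(\log m)^{2/3-\delta}$, time $m^{o(1)}\log n$ suffices, with or without separability.
- If $k=\Theta((\log m)^{2/3+\delta})$, time $m^{1-o(1)}$ is necessary under randomized ETH, even with separability.

The second case includes $k=\Theta(\log m)$. Under quantum ETH, quantum algorithms need time $m^{1/2-o(1)}$ in that case. The exponent $3/2$ is also the right one under ETH for general NMF with a small constant additive error (Corollary 1).

Several ingredients are borrowed. Routing constraints through a structured network is standard in PCP constructions [PS94, DM11, BMVY25], and we use Dinur's gap amplification [Din07]. Our soundness proof starts with a robust form of the fooling-set argument (see [Yan91]). The algorithm combines the perceptron potential [Nov62] with a search over short sequences of choices, as in [BHI02].

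### 1.2 Organization

Section 2 fixes the model and states the results we cite. Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $A_{(i)}$ for a row and $A^{(j)}$ for a column. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Inequalities between matrices and the positive part $(\cdot)_+$ are entrywise. The condition number $\kappa(A)$ is the ratio of the largest to the smallest non-zero singular value.

For $W,H\ge0$, write $WH=\sum_{s\in[k]}w_sh_s^T$ and call the summands *terms*. Terms have non-negative inner products, so

$$\sum_s\|w_s\|^2\|h_s\|^2\le\|WH\|_F^2. \tag{1}$$

For $H\in\mathbb R_{\ge0}^{k\times n}$, let $\mathrm{err}(A,H)=\min_{W\ge0}\|A-WH\|_F$, and let $\mathrm{OPT}_k(A)=\min_H\mathrm{err}(A,H)$. A non-negative matrix of rank $k$ is *separable* if its rows have unit $\ell_1$-norm and lie in the convex hull of $k$ of them.

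### 2.2 Sample Model

**Definition 1 (Matrix Sample Model, [CLS+19]).** A query takes time $O(\log mn)$ and returns one of the following:

- an entry, or the squared norm of a row, a column or the whole matrix;
- a position in a given row or column, drawn in proportion to the squared entries;
- a row index or a column index, drawn in proportion to the squared norms.

A quantum algorithm may make queries of the first kind in superposition. For each sampling query, it may apply the controlled reflection that exchanges a blank state with the state whose amplitudes are the square roots of the sampling probabilities.

The lower bound counts bit operations or gates. The upper bound counts arithmetic operations.

**Lemma 1 ([MP10], Theorem 2 and Section 2.3).** Let $\|A\|_F=1$. Let $A'$ consist of $p$ independent rows of $A$, drawn with probabilities $\|A_{(i)}\|^2$ and rescaled to norm $p^{-1/2}$. For some $p=\mathrm{poly}(k/\eta)$, with probability at least $0.99$,

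$$|\mathrm{err}(A',H)-\mathrm{err}(A,H)|\le\eta\qquad\text{for all }H\in\mathbb R_{\ge0}^{k\times n}.$$

### 2.3 Constraint Graphs and Projective Planes

ETH implies that 3SAT with $\nu$ clauses cannot be solved in time $2^{o(\nu)}$ [IPZ01], and we use it in this form. Randomized ETH and quantum ETH are the same statement for bounded-error randomized and quantum algorithms.

A *constraint graph* $G$ is a multigraph with a binary constraint over an alphabet $\Sigma$ on every edge. The least fraction of edges violated by an assignment is $\mathrm{UNSAT}(G)$.

**Lemma 2 ([Din07]; item 1 builds on [BS08]).**

1. *Short PCPs.* A 3-CNF with $\nu$ clauses can be mapped in polynomial time to a regular constraint graph with constant degree, constant alphabet, and between $\nu$ and $\nu\,\mathrm{polylog}\,\nu$ vertices. Its UNSAT is $0$ if the formula is satisfiable and $\Omega(1)$ otherwise.
2. *Clouds.* Replace each vertex by one copy per incident edge-end, and join the copies by a regular constant-degree expander of equality constraints. This preserves satisfiability and reduces UNSAT by at most a constant factor.
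3. *Powering.* Let $G$ be $d$-regular with a loop at each vertex, and let its non-trivial eigenvalues be at most $d'<d$ in absolute value. For constant $t$, one can construct in polynomial time a constraint graph $G^t$ on the same vertices, with a constant alphabet and one edge joining the ends of each $t$-step walk. It is satisfiable if $G$ is, and $\mathrm{UNSAT}(G^t)\ge c'\sqrt t\min\{\mathrm{UNSAT}(G),1/t\}$, where $c'=c'(d,d',|\Sigma|)>0$.
4. *Assignment testers.* For every Boolean predicate, one can construct a constraint graph over a fixed alphabet $\Sigma_0$ whose vertices include the input variables. Each satisfying input extends to a satisfying assignment. If an input has relative distance at least $\delta$ from all satisfying inputs, each extension violates an $\Omega(\delta)$ fraction of the edges, with an absolute constant.

Let $q$ be a power of $4$. The projective plane over $\mathbb F_q$ has $q^2+q+1$ points and equally many lines. Its incidence matrix $M$ has singular value $q+1$ on the constant vectors, and all its other singular values equal $\sqrt q$.

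A *flag* is an incident point–line pair. The group $SL_3(\mathbb F_q)$ acts transitively on the set $\mathcal F$ of flags, and $|\mathcal F|=\Theta(q^3)$. This group is a quotient of $SL_3(\mathbb F_2[X])$, which has property (T). Hence the images of a fixed finite generating set define constant-degree expanders on $\mathcal F$ [BHV08].

**Definition 2 (Lifted Graph).** A constraint graph is *lifted* if its vertex set is $\mathcal F\times[L]$ and its edges are partitioned into *bundles*. The bundle $(\lambda,g,\lambda')$, with label $g\in SL_3(\mathbb F_q)$, joins $(\omega,\lambda)$ to $(g\omega,\lambda')$ for every $\omega\in\mathcal F$. Edges of the same bundle may carry different constraints. The *layers* $\lambda\in[L]$ and the bundles form the *base graph*, which we require to have no isolated layer.

## 3 Hidden Anchors Reduction

We encode a formula with about $k^{3/2}$ clauses in a matrix $B$ of rank $k$ with $O(k)$ rows and columns. If the formula is satisfiable, $B$ can be made separable by adding rows that a fast algorithm will not see.

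### 3.1 Description of Reduction

A matrix of squared norm $O(k)$ has room for about $k^{3/2}$ entries of size about $k^{-1/4}$. Each such entry will store one bit, namely which of two terms produces it. We can add only $O(k)$ rows and columns to check these bits, so each of them must check about $\sqrt k$ constraints at once. The bundles of a lifted graph make this possible.

Let $G$ be a lifted graph over a constant alphabet $\Sigma$ whose base graph has bounded degree and no loops. Lemma 3 will produce $G$ from the formula.

**Nodes and arcs.** We build a directed graph with three levels of *nodes*. Below, $x$ ranges over points, $\ell$ over lines, $\lambda$ over layers, $\beta$ over bundles, and $a,b$ over $\Sigma$.

- Level 1 contains the nodes $(x,\lambda,a)$ and $(x,\beta,a,b)$.
- Level 2 contains the nodes $(\ell,\lambda)$.
- Level 3 contains a twin $(x,\lambda,a)'$ of each node $(x,\lambda,a)$.

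Let $k=\Theta(Lq^2)$ be the number of nodes. For a vertex $y=((x,\ell),\lambda)$ of $G$, put $i_{y,a}=(x,\lambda,a)$ and $s_y=(\ell,\lambda)$. For the edge $e=(y,z)$ of a bundle $\beta=(\lambda,g,\lambda')$, put $c_{e,a,b}=(x,\beta,a,b)$. The arcs are

$$i_{y,a}\to s_y,\qquad s_y\to i'_{y,a},\qquad c_{e,a,b}\to s_y,\qquad c_{e,a,b}\to s_z .$$

These $\Theta(kq)$ arcs are distinct, because a point and a line determine a flag and $\lambda\ne\lambda'$. The nodes fall into $O(L)$ groups, each indexed by the points or by the lines. Between two groups, the arcs are either absent or form a permuted copy of $M$ or $M^T$. Each group meets $O(1)$ such blocks.

**Constraints.** Each arc carries two numbers $u,v\in[0,1]$, intended to be bits with $u+v=1$. For all $y$, $e=(y,z)$, $a$ and $b$, and with $c=c_{e,a,b}$, we require:

- **(C1)** $\sum_a u(s_y\to i'_{y,a})\le|\Sigma|-1$.
- **(C2)** $u(i_{y,a}\to s_y)\,v(s_y\to i'_{y,a})=0$.
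- **(C3)** $v(i_{y,a}\to s_y)+v(c\to s_y)\le1$ and $v(i_{z,b}\to s_z)+v(c\to s_z)\le1$.
- **(C4)** $u(c\to s_y)+u(c\to s_z)\le1$, if $e$ forbids the pair $(a,b)$.

Each inequality in (C3) has the form $\sum_{i\in\rho}v(i\to j)\le|\rho|-1$, and we call $\rho$ its *tail set*. Each inequality in (C1) or (C4) has the form $\sum_{j\in\chi}u(i\to j)\le|\chi|-1$, and we call $\chi$ its *head set*. The possible sets are

$$\{(x,\lambda,a),(x,\beta,a,b)\},\quad\{(gx,\lambda',b),(x,\beta,a,b)\},\quad\{(x,\lambda,a)':a\in\Sigma\},\quad\{(\ell,\lambda),(g\ell,\lambda')\}.$$

Each depends only on the point of the flag or only on its line. So every node lies in $O(1)$ sets, and every set serves $O(q)$ inequalities.

**The matrix.** Let $\theta=q^{-1/2}$, and let $N$ be $\theta$ times the $k\times k$ adjacency matrix of the arcs. Then $N^3=0$. Obtain $N_2$ from $N^2$ by setting every twin entry $(i,i')$ to zero.

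Let the rows of $F$ be the indicators of the distinct tail sets, and let the columns of $K$ be the indicators of the distinct head sets. Then $\|F\|_2,\|K\|_2=O(1)$. Obtain $\Lambda$ from $FN$ by subtracting $\theta$ at each position $(\rho,j)$ that carries an inequality. Obtain $\Gamma$ from $NK$ in the same way at the positions $(i,\chi)$. These entries become $\theta(|\rho|-1)$ and $\theta(|\chi|-1)$. Define

$$P=I+N+N_2,\qquad Y=F+\Lambda+FN^2,\qquad Z=K+\Gamma+2N^2K,$$

$$B=\begin{pmatrix}P&Z\\Y&YP^{-1}Z\end{pmatrix}.$$

**Hiding the anchors.** If $G$ is satisfiable, Lemma 4 gives $B=WH$ with $W,H\ge0$ and with $qB$ and $qH$ integral. For a non-negative integer matrix $X$ without zero rows, form $X^\sharp$ by replacing each row $x$ with $\|x\|_1^2$ copies of $x/\|x\|_1$. This preserves $X^TX$ and $\mathrm{err}(X,\cdot)$.

Let $(qB)^\sharp$ and $(qH)^\sharp$ have $m_B$ and $m_H$ rows. A *plain block* consists of $m_H$ copies of $(qB)^\sharp$, and the *anchor block* consists of $m_B$ copies of $(qH)^\sharp$. Let $A_0$ be a stack of $r$ plain blocks. For $t\in[r]$, obtain $A_t$ by replacing block $t$ with the anchor block.

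The column norms of $A_t$ are the same for all $t\in[r]$. The *simulated oracle* uses them to answer queries for column norms, for the norm of the matrix, and for a random column index. It answers all other queries according to $A_0$. It therefore depends on $H$ only through the integers $m_H$ and $\|qH^{(j)}\|^2$.

> **Algorithm 1: Hidden Anchors Reduction**
>
> **Input:** a 3-CNF, and a factorization algorithm $\mathcal A$ with time bound $T=T(k)$.
> **Output:** accept or reject.
>
> 1. Compute $G$ and $B$. Reject if $B$ has a negative entry.
> 2. For every guess of the integers $m_H$ and $\|qH^{(j)}\|^2$, run $\mathcal A$ for $T$ steps on the simulated oracle.
> 3. Accept if some run returns $\hat H\in\mathbb R_{\ge0}^{k\times n}$ with $\mathrm{err}(B,\hat H)\le\delta_0\|B\|_F$. Otherwise reject.

The constant $\delta_0$ and the number $r$ are fixed in Lemmas 5 and 6.

### 3.2 Analysis

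**Theorem 1 (Main Result).** There are absolute constants $\epsilon_0,c>0$ with the following property. Let $T(k)$ be a positive integer, computable in time $\mathrm{poly}(k)$, with $T(k)\le2^{k^{3/2}/\log^ck}$ for large $k$. Consider separable matrices $A\in\mathbb R_{\ge0}^{m\times n}$ of rank $k$ with

$$n\le ck,\qquad \kappa(A)\le k,\qquad T(k)\le m\le k^cT(k).$$

Under randomized ETH, no algorithm in the matrix sample model can, for all large $k$ and all such $A$, run in time $T(k)$ and return with probability $2/3$ a matrix $H\in\mathbb R_{\ge0}^{k\times n}$ with $\mathrm{err}(A,H)\le\epsilon_0\|A\|_F$.

Under quantum ETH, the same holds for quantum algorithms, with $T(k)^2\le m\le k^cT(k)^2$.

Since $n=O(k)$, allowing $H$ to be returned implicitly, one column on request, only changes $c$. The classical dependence on $m$ is tight, because successive projection [GV14] factors these matrices exactly in $O(mk^2)$ arithmetic operations.

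#### Correctness

We first show that lifted graphs are hard. We then prove that the factorizations of $B$ capture the assignments of $G$. Finally we show that the simulation goes unnoticed.

**Lemma 3.** There are a constant $\alpha>0$ and a polynomial-time map from 3-CNFs with $\nu$ clauses to lifted graphs $G$ over a fixed alphabet such that:

- $\nu\le q^3\le\nu\,\mathrm{polylog}\,\nu$ and $L\le\mathrm{polylog}\,\nu$;
- the base graph has bounded degree and no loops;
- $\mathrm{UNSAT}(G)=0$ if the formula is satisfiable, and $\mathrm{UNSAT}(G)\ge\alpha$ otherwise.

*Proof. Routing.* Let $(x,a,y)\in\mathbb F_q^3$ denote the flag formed by the affine point $(x,y)$ and the line of slope $a$ through it. For $e\in\mathbb F_q$, translations and shears in $SL_3(\mathbb F_q)$ send this flag to

$$(x+e,a,y),\qquad(x,a+e,y+ex),\qquad(x,a,y+e).$$

These maps are involutions. Write the affine flags as strings of $f=3\log_2q$ bits, and let $e$ range over a basis of $\mathbb F_q$ over $\mathbb F_2$. We obtain involutions $g_1,\dots,g_f$ such that $g_j$ flips bit $j$ and fixes all earlier bits.

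Any permutation $\pi$ of the strings can be routed by vertex-disjoint paths through stages $g_1,\dots,g_f,g_f,\dots,g_1$, where at each stage a path either stays or applies the involution. This is Beneš's argument [Ben65]. Pair two paths if $g_1$ exchanges their sources, and also if $g_1$ exchanges their targets. The union of the two matchings has a proper 2-colouring. Use the first and last stages to send each path through the half whose first bit equals its colour. Both halves are invariant under $g_2,\dots,g_f$, so we can recurse.

Take the graph of Lemma 2(1). Choose the least $q$ for which $q^3$ is at least its number of vertices, and place the vertices on distinct affine flags of one home layer. Orient the edges and split them into $O(1)$ partial injections. Extend each to a permutation $\pi$.

Route each $\pi$ from the home layer through $2f$ new layers, using two bundles per stage. Put equality constraints on the path edges. Join the last layer to the home layer by a bundle with the identity label, and put the constraint of each original edge $(\omega,\pi\omega)$ on the edge at $\pi\omega$. All other constraints are trivial.

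Satisfiability is preserved. If the values on the home layer violate an original edge, then some edge on its route is violated, and the routes are edge-disjoint. We thus have a lifted graph with $O(\log q)$ bundles and gap $\Omega(1/\log q)$.

*Amplification.* We carry out a round of Dinur's amplification so that the graph stays lifted.

1. Apply Lemma 2(2), using the same expander for all clouds of a layer. The new layers are the bundle-ends, and the equality edges form bundles with the identity label.
2. Add, with trivial constraints, the Cartesian product of the expander on $\mathcal F$ with a constant-degree expander on the layers. Add enough loops to make all eigenvalues non-negative. These edges form bundles, and UNSAT drops by a constant factor.
3. Apply Lemma 2(3). A walk is determined by its starting flag and a walk in the base graph. So each base walk gives one bundle, labelled by the product of its labels.
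4. Reduce the alphabet with a tester whose graph is the same for all constraints, as follows.

Encode both the letters of the current alphabet and the binary relations on it by a binary code of relative distance $1/2$. Take one tester from Lemma 2(4) for the predicate "the three input blocks encode letters $a,b$ and a relation that contains $(a,b)$". Give each vertex a block of bits. Give each edge a copy of the tester, whose first two blocks are those of its endpoints. Inside the constraints of that copy, substitute the encoding of the edge's relation for the third block, keeping all edges.

Each edge of the tester now turns each old bundle with label $g$ into a bundle with label $1$ or $g^{\pm1}$. Satisfiability is preserved. Conversely, decode each vertex block to a nearest letter. If the decoded letters violate an edge, the input of its tester has relative distance at least $1/12$ from every satisfying input. So step 4 loses a factor in UNSAT that does not depend on $t$.

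For a large constant $t$, one round therefore doubles the gap until it reaches a constant. The round multiplies the number of bundles by a constant and returns to the alphabet $\Sigma_0$. After $O(\log\log\nu)$ rounds, the gap is constant and there are $\mathrm{polylog}\,\nu$ bundles. Finally, apply step 1 once more and delete any loops of the cloud expanders. ∎

**Lemma 4 (Completeness).** The matrix $B$ has rank $k$ and $O(k)$ rows and columns, each containing an entry $1$. Moreover, $qB$ is integral, $\|B\|_F=\Theta(\sqrt k)$ and $\kappa(B)=O(k^{3/4})$. If $G$ is satisfiable, then $B=WH$ with $W,H\ge0$ of inner dimension $k$, where $qH$ is integral, has entries at most $\mathrm{poly}(k)$, and has no zero row.

*Proof.* We have $P^{-1}=I-N+(N^2-N_2)$ and $B=\binom PY P^{-1}(P\ \ Z)$, so the rank is $k$. The entries $1$ come from $I$, $F$ and $K$.

Recall that $0\le\Lambda\le FN$, $0\le\Gamma\le NK$ and $N^3=0$. Hence only the powers $1,\theta,\theta^2$ occur when we expand the blocks of $B$, and all three are multiples of $1/q$. For the same reason, with $S=I+N+N^2$, the four blocks are bounded in absolute value by constant multiples of $S$, $SK$, $FS$ and $FSK$.

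Counting arcs gives $\|N\|_F^2=O(k)$. The matrix $N^2$ is a sum of $O(L)$ blocks $\theta^2M_1M_2$, with $O(1)$ blocks in each position, where $M_1,M_2$ are permuted copies of $M$ or $M^T$. By Cauchy–Schwarz,

$$\|M_1M_2\|_F^2=\langle M_1^TM_1,M_2M_2^T\rangle\le\|M^TM\|_F^2=O(q^4).$$

So $\|N^2\|_F^2=O(Lq^2)=O(k)$, and $\|B\|_F=\Theta(\sqrt k)$. Also $\|N\|_2=O(\sqrt q)$ and $\|N^2-N_2\|_2=\theta^2(q+1)\le2$. Thus $\kappa(B)\le\|B\|_F\|P^{-1}\|_2=O(\sqrt{kq})=O(k^{3/4})$.

Given a satisfying assignment $\sigma$, set

$$v(i_{y,a}\to s_y)=v(s_y\to i'_{y,a})=u(c_{e,a,b}\to s_y)=\mathbf 1[\sigma(y)=a],\qquad u(c_{e,a,b}\to s_z)=\mathbf 1[\sigma(z)=b],$$

and let $u+v=1$ on every arc. Then (C1)–(C4) hold. Let $U$ and $V$ have entries $\theta u$ and $\theta v$ on the arcs and zero elsewhere. The constraints say that

$$U+V=N,\qquad UV\le N_2,\qquad FV\le\Lambda,\qquad UK\le\Gamma .$$

Put $Q=I+U+(N_2-UV)\ge0$. Then $Q(I+V)=P$, so $B=WH$ with

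$$W=\binom{Q}{Y(I+V)^{-1}},\qquad H=\big(I+V\ \ \ Q^{-1}Z\big).$$

Using $(I+V)^{-1}=I-V+V^2$ and $Q^{-1}=I-U-N_2+UN$, we get

$$Y(I+V)^{-1}=F+(\Lambda-FV)+(FN^2-\Lambda V)+FV^2,$$

$$Q^{-1}Z=K+(\Gamma-UK)+(N^2K-U\Gamma)+(N^2-N_2)K+UNK .$$

Every summand is non-negative. The claims about $qH$ follow from these formulas. ∎

**Lemma 5 (Soundness).** There is a rational constant $\delta_0>0$ such that, for large $q$, $\mathrm{UNSAT}(G)\ge\alpha$ implies $\mathrm{OPT}_k(B)>\delta_0\|B\|_F$.

*Proof.* Let $X=WH$ be any non-negative factorization of inner dimension $k$. Suppose that $E=X-B$ satisfies $\|E\|_F\le\gamma^4\sqrt k$, where $0<\gamma\le1/2$. Then $\|X\|_F=O(\sqrt k)$. We show that $\mathrm{UNSAT}(G)=O(\gamma+\theta)$. The lemma follows by taking $\gamma$ to be a small constant.

*Step 1: almost every node has its own term.* For a node $i$ and a term $t$, put $p_{it}=W_{it}H_{ti}$. Let $d_i=\sum_tp_{it}=X_{ii}$ and $\mu_i=\max_tp_{it}$. Since $P_{ii}=1$, we have $\sum_i(d_i-1)^2\le\gamma^8k$. For $i\ne j$, one of $P_{ij}$ and $P_{ji}$ is zero. Therefore

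$$\sum_{i\ne j}\sum_tp_{it}p_{jt}\le\sum_{i\ne j}X_{ij}X_{ji}\le2\|E\|_F\|X\|_F=O(\gamma^4k). \tag{2}$$

There are only $k$ terms, so $\sum_t(\sum_ip_{it})^2\ge(\sum_id_i)^2/k\ge(1-\gamma^4)^2k$. Subtracting (2) gives $\sum_{i,t}p_{it}^2\ge(1-O(\gamma^4))k$. Hence

$$\sum_i(d_i-\mu_i)^2\le\sum_id_i(d_i-\mu_i)\le\sum_id_i^2-\sum_{i,t}p_{it}^2=O(\gamma^4k).$$

It follows that $|\mu_i-1|\le\gamma$ for all but $O(\gamma^2k)$ nodes. Choose a maximizing term for each such node. Two of these nodes that choose the same term contribute at least $1/4$ to (2), so only $O(\gamma^4k)$ of them share a term.

Call the remaining nodes and their terms *good*. Relabel the terms so that the good node $t$ has term $t$, and rescale so that $W_{tt}=H_{tt}=\sqrt{\mu_t}\in[1/2,1+\gamma]$. For good $t$ this gives

$$W^{(t)}\le2X^{(t)},\qquad H_{(t)}\le2X_{(t)}. \tag{3}$$

*Step 2: cleaning the factors.* Let $W^\circ$ keep the entry $W_{it}$ if $t$ is good and $B_{it}\ne0$, and be zero elsewhere. Let $H^\circ$ keep $H_{tj}$ if $t$ is good and $B_{tj}\ne0$. Here $i$ and $j$ range over all rows and columns of $B$. Put $J=X-W^\circ H^\circ$, so that $0\le J\le X$.

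By (1) and Cauchy–Schwarz, the $O(\gamma^2k)$ terms that are not good have total nuclear norm $O(\gamma k)$. By (3), the good parts of $W$ and $H$ have Frobenius norm $O(\sqrt k)$, and the entries deleted from each have Frobenius norm at most $2\|E\|_F$. Since $\|X_1X_2\|_*\le\|X_1\|_F\|X_2\|_F$, we obtain $\|J\|_*=O(\gamma k)$.

Put $D=J+|E|$, so that $B\le W^\circ H^\circ+D$. Regard $N$, $F$ and $K$ as placed in the positions of $P$, $Y$ and $Z$. Since $F$ and $K$ have spectral norm $O(1)$ and Frobenius norm $O(\sqrt k)$,

$$\langle F,D\rangle+\langle K,D\rangle=O(\gamma k). \tag{4}$$

Let $\bar N$ be obtained from $N$ by replacing the entries of each block with their average. The singular values of $M$ give $\|N-\bar N\|_2=O(1)$ and $\|\bar N\|_F^2=O(Lq)=O(\theta^2k)$. Thus

$$\langle N,D\rangle\le\|N-\bar N\|_2\|J\|_*+\|\bar N\|_F\|X\|_F+\|N\|_F\|E\|_F=O((\gamma+\theta)k). \tag{5}$$

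*Step 3: the constraints nearly hold.* On each arc, define

$$u(i\to j)=\min\{1,W^\circ_{ij}/\theta\},\qquad v(i\to j)=\min\{1,H^\circ_{ij}/\theta\}.$$

A term $t$ contributes to $(W^\circ H^\circ)_{ij}$ only if $B_{it}B_{tj}\ne0$. Every non-zero off-diagonal entry of $P$ leads to a strictly higher level. So on an arc $i\to j$, only $t=i$ and $t=j$ contribute, and $\theta\le(1+\gamma)(W^\circ_{ij}+H^\circ_{ij})+D_{ij}$. Hence $(1-u-v)_+\le\gamma+D_{ij}/\theta$. By (5),

$$\sum_{\text{arcs}}(1-u-v)_+=O((\gamma+\theta)kq).$$

Let $\rho$ be a tail set and let $i\in\rho$. Then $B_{\rho i}=1$, and only the term $i$ contributes to this entry, because $i$ is on level 1. So $(1-W^\circ_{\rho i})_+\le\gamma+D_{\rho i}$.

Likewise, let $\chi$ be a head set and let $j\in\chi$. Column $\chi$ of $Z$ is supported on $\chi$ and on lower levels, so only the term $j$ contributes to the entry $B_{j\chi}=1$. Thus $(1-H^\circ_{j\chi})_+\le\gamma+D_{j\chi}$. By (4), all these deficits add up to $O(\gamma k)$.

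At the position $(\rho,j)$ of an inequality, we have $\sum_{i\in\rho}W^\circ_{\rho i}H^\circ_{ij}\le X_{\rho j}\le\theta(|\rho|-1)+|E_{\rho j}|$. Since $v\le1$, this gives

$$\sum_{i\in\rho}v(i\to j)\le|\rho|-1+\frac{|E_{\rho j}|}{\theta}+\sum_{i\in\rho}(1-W^\circ_{\rho i})_+ .$$

Sum the last two terms over all inequalities. There are $O(kq)$ distinct positions, so Cauchy–Schwarz bounds the first sum by $O(\gamma^4kq)$. Each set serves $O(q)$ inequalities, so the second sum is $O(\gamma kq)$. The same calculation applies to head sets, starting from $\sum_{j\in\chi}W^\circ_{ij}H^\circ_{j\chi}\le X_{i\chi}$.

Finally, $B_{ii'}=0$ for twins, so $\sum_sW^\circ_{is}H^\circ_{si'}\le|E_{ii'}|$. Hence the products in (C2) add up to at most $\gamma^4kq$. Altogether, the total violation of (C1)–(C4) and of the inequalities $u+v\ge1$ is $O((\gamma+\theta)kq)$.

*Step 4: decoding.* Call one of these conditions *broken* if it is violated by more than $\xi=1/(20|\Sigma|)$. There are $O((\gamma+\theta)kq)$ broken conditions. Assign to each vertex $y$ a letter $a$ that minimizes $u(i_{y,a}\to s_y)$.

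Suppose that no condition belonging to an edge $e=(y,z)$ or to its endpoints is broken. By (C1), some letter $a$ has $v(s_y\to i'_{y,a})\ge(1-\xi)/|\Sigma|-\xi\ge1/(2|\Sigma|)$. By (C2), the letter assigned to $y$ therefore has $u(i_{y,a}\to s_y)\le0.1$. The same holds at $z$.

Let $(a,b)$ be the assigned pair, and put $c=c_{e,a,b}$. Using (C3) once and $u+v\ge1-\xi$ twice, we get $u(c\to s_y)\ge0.9-3\xi$, and likewise $u(c\to s_z)\ge0.9-3\xi$. Their sum exceeds $1+\xi$, so by (C4) the edge $e$ allows $(a,b)$.

The graph $G$ has bounded degree and $\Theta(kq)$ edges. Hence the assignment violates an $O(\gamma+\theta)$ fraction of them. ∎

**Lemma 6 (Simulation).** Let $G$ be satisfiable and $k$ large, and put $\epsilon_0=\delta_0/2$. Let $r$ be the least power of two above $k^{c_1}T$, or above $k^{c_1}T^2$ in the quantum case, where $c_1$ is a large constant. Then every $A_t$ with $t\in[r]$ is separable of rank $k$ and has $\kappa(A_t)\le k$. Suppose that on each $A_t$ the algorithm $\mathcal A$ reaches error $\epsilon_0\|A_t\|_F$ in time $T$ with probability $2/3$. Then its run on the correctly guessed simulated oracle passes the test in line 3 with probability at least $1/2$.

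*Proof.* Every row of $A_t$ has unit $\ell_1$-norm and is a non-negative combination of the $k$ normalized rows of $H$, which occur in $A_t$. So $A_t$ is separable of rank $k$. Moreover,

$$A_t^TA_t=q^2\big((r-1)m_H\,B^TB+m_B\,H^TH\big).$$

The numbers $m_B$, $m_H$ and $\|H\|_F$ are at most $\mathrm{poly}(k)$, so $m_B\|H\|_F^2\le(r-1)m_H$ for large $c_1$. As $\|B\|_2\ge1$, it follows that $\kappa(A_t)\le\sqrt2\,\kappa(B)\le k$. It also follows that, for every $\hat H$,

$$\frac{\mathrm{err}(B,\hat H)}{\|B\|_F}\le\sqrt2\,\frac{\mathrm{err}(A_t,\hat H)}{\|A_t\|_F}.$$

So an output that is valid for $A_t$ passes the test.

Choose $t$ uniformly, and couple the run on $A_t$ with the simulated run. The simulated run is independent of $t$, so it addresses a row of block $t$ with probability at most $T/r$.

The only other queries that can differ are those that draw a row index, either within a column or by norm. Conditioned on avoiding block $t$, their distributions under $A_t$ and $A_0$ agree. Every column of $B$ contains a $1$, so under both matrices block $t$ has probability at most $\mathrm{poly}(k)/r$. The two runs therefore differ with probability at most $T\,\mathrm{poly}(k)/r\le1/10$.

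For quantum algorithms we use the hybrid argument [BBBV97]. An oracle indexed by rows differs from its simulated version only on block $t$. One call therefore adds at most $2/\sqrt r$ to the distance between the final states, on average over $t$. The remaining prepared states have non-negative amplitudes, so by the previous paragraph they are within $\mathrm{poly}(k)/\sqrt r$ of the simulated ones. The same holds for the reflections that prepare them. The average final distance is at most $T\,\mathrm{poly}(k)/\sqrt r\le1/10$. ∎

#### Complexity and Success Probability

*Proof of Theorem 1.* Suppose that such an algorithm $\mathcal A$ exists. For large $c$, the matrices $A_t$, which have $m=rm_Bm_H$ rows, satisfy the promises of the theorem. By Lemma 6, Algorithm 1 accepts a satisfiable formula with constant probability. By Lemma 5, it never accepts a large unsatisfiable formula. A constant number of repetitions gives bounded error.

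There are $k^{O(k)}$ guesses. Each run can be simulated, with negligible error, in time $\mathrm{poly}(k,T)$. In the quantum case this holds because every simulated state is an explicit state of dimension $\mathrm{poly}(k)$, possibly tensored with the uniform superposition over blocks. The test in line 3 is a convex quadratic program and takes polynomial time [KTK79].

By Lemma 3, $\nu\le k^{3/2}\le\nu\,\mathrm{polylog}\,\nu$. For large $c$, the total time $k^{O(k)}\mathrm{poly}(T)$ is therefore $2^{o(\nu)}$, a contradiction. ∎

Lemmas 3–5 alone give a bound for matrices that are read in full.

**Corollary 1.** Under ETH, no deterministic algorithm running in time $2^{k^{3/2}/\log^ck}$ distinguishes $\mathrm{OPT}_k(B)=0$ from $\mathrm{OPT}_k(B)>\delta_0\|B\|_F$ for non-negative $O(k)\times O(k)$ matrices $B$ of rank $k$.

## 4 Split Descent Algorithm

We now show that the exponent $3/2$ cannot be raised. The algorithm needs no assumption on separability, rank or conditioning.

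### 4.1 Description of Algorithm

Sampling reduces the input to a $p\times p$ matrix $C$ with $\|C\|_F=1$. On $C$, we search through short sequences of moves, starting from $\Theta=(W,H)=(0,0)$. We treat $\Theta$ as one Euclidean vector with components $w_s$ and $h_s$.

The moves depend on a set $S\subseteq[k]$. If $WH\ne C$, let $R=(C-WH)/\|C-WH\|_F$. The *directions* at $\Theta$ are the following vectors, normalized to unit length, with zero vectors omitted:

- the vector $D_0$ that has $Rh_s$ in component $w_s$ for each $s\in S$, and $R^Tw_s$ in component $h_s$ for each $s\notin S$;
- for $s\in S$ and $i\in[p]$, the vector that has the row $R_{(i)}$ in component $h_s$;
- for $s\notin S$ and $j\in[p]$, the vector that has the column $R^{(j)}$ in component $w_s$.

All other components are zero. A *move* replaces $\Theta$ by $(\Theta+\tau D)_+$ for one of these at most $kp+1$ directions $D$.

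> **Algorithm 2: Split Descent**
>
> **Input:** $A$ in the matrix sample model, scaled so that $\|A\|_F=1$; $k$; $\epsilon$.
> **Output:** descriptions of $W,H\ge0$.
>
> 1. Set $\eta=\epsilon/7$, $\tau=\eta/(5\sqrt k)$ and $\zeta=\eta^4/(6k^2)$.
> 2. Sample $p$ rows of $A$ as in Lemma 1 to get $A'$. Sample $p$ columns of $A'$ in the same way to get $C$.
> 3. For every $S\subseteq[k]$, try all sequences of at most $\lceil50k^{3/2}/\eta^2\rceil$ moves. Let $W_C$ be the left factor of the best pair found, with its non-zero columns scaled to unit length.
> 4. Define $H$ to minimize $\|A'-W_CH\|_F$ over $H\ge0$, with zero rows where $W_C$ has zero columns.
> 5. Draw $t=\lceil200/\zeta^2\rceil$ indices $j$ with probabilities $\pi_j=\|A'^{(j)}\|^2$. Let $\Pi$ have the corresponding columns $e_j/\sqrt{t\pi_j}$.
> 6. Define $W$ to minimize $\|A\Pi-WH\Pi\|_F^2+2\zeta\|W\|_F^2$ over $W\ge0$.

The problem in line 4 separates over columns, and the one in line 6 separates over rows. They are solved only for the columns and rows that are requested.

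### 4.2 Analysis

**Theorem 2.** Let $A\in\mathbb R^{m\times n}$ be given in the matrix sample model, and let $0<\epsilon\le1/2$. Algorithm 2 makes $\mathrm{poly}(k/\epsilon)$ queries and runs in time

$$2^{O(k^{3/2}\epsilon^{-2}\log(k/\epsilon))}+\mathrm{poly}(k/\epsilon)\log(mn).$$

With probability at least $0.9$, it describes $W\in\mathbb R_{\ge0}^{m\times k}$ and $H\in\mathbb R_{\ge0}^{k\times n}$ with

$$\|A-WH\|_F\le\mathrm{OPT}_k(A)+\epsilon\|A\|_F .$$

Any row of $W$ or column of $H$ can then be computed in time $\mathrm{poly}(k/\epsilon)\log(mn)$.

#### Correctness

The exponent comes from the next lemma. It says that one side of each term can be chosen so that the chosen vectors have small sums.

**Lemma 7 (Splitting).** Let $X=\sum_{s\in[k]}w_sh_s^T$ with $w_s,h_s\ge0$, $\|w_s\|=\|h_s\|$ and $\|X\|_F\le1$. There is a set $S\subseteq[k]$ such that $a=\sum_{s\in S}w_s$ and $b=\sum_{s\notin S}h_s$ satisfy $\|a\|^2+\|b\|^2\le2k$.

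*Proof.* By (1), all the vectors $w_s,h_s$ have norm at most $1$. Choose $S$ to minimize $\Phi=\|a\|^2+\|b\|^2$. Removing $s$ from $S$ does not decrease $\Phi$, so $\langle a,w_s\rangle\le\langle b,h_s\rangle+1$ for $s\in S$. Symmetrically, $\langle b,h_s\rangle\le\langle a,w_s\rangle+1$ for $s\notin S$. Hence

$$\Phi=\sum_{s\in S}\langle a,w_s\rangle+\sum_{s\notin S}\langle b,h_s\rangle\le k+\sum_s\sqrt{\langle a,w_s\rangle\langle b,h_s\rangle}\le k+\sqrt{k\,a^TXb}\le k+\sqrt{k\Phi/2}.$$

This forces $\Phi\le2k$. ∎

**Lemma 8.** Line 3 finds a pair with $\|C-WH\|_F\le\mathrm{OPT}_k(C)+\eta$.

*Proof.* Fix an optimal pair $\Theta^*$ with $\|w_s^*\|=\|h_s^*\|$, and let $X^*$ be its product. No rescaling of $X^*$ improves it, so $\|X^*\|_F\le1$. By (1) and Cauchy–Schwarz, $\|\Theta^*\|^2\le2\sqrt k$. Take $S$, $a$ and $b$ from Lemma 7 applied to $X^*$.

Suppose that $\|\Theta-\Theta^*\|\le\|\Theta^*\|$ and that the error of $\Theta$ exceeds $\mathrm{OPT}_k(C)+\eta$. Then

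$$\langle R,X^*-WH\rangle\ge\|C-WH\|_F-\|C-X^*\|_F>\eta .$$

Expand the difference of the $s$th terms as

$$w_s^*h_s^{*T}-w_sh_s^T=\begin{cases}(w_s^*-w_s)h_s^T+w_s^*(h_s^*-h_s)^T,&s\in S,\\ w_s(h_s^*-h_s)^T+(w_s^*-w_s)h_s^{*T},&s\notin S.\end{cases}$$

This writes $\langle R,X^*-WH\rangle$ as a non-negative combination of the numbers $\langle D,\Theta^*-\Theta\rangle$ over the directions $D$. The first summands give the direction of $D_0$, with weight

$$\|D_0\|\le\|\Theta\|\le2\|\Theta^*\|\le3\sqrt k .$$

The second summands give the row and column directions, with total weight

$$\sum_ia_i\|R_{(i)}\|+\sum_jb_j\|R^{(j)}\|\le\|a\|+\|b\|\le2\sqrt k .$$

So some direction satisfies $\langle D,\Theta^*-\Theta\rangle\ge\eta/(5\sqrt k)=\tau$. Taking positive parts does not increase the distance to $\Theta^*$. The corresponding move therefore reduces $\|\Theta-\Theta^*\|^2$ by at least $\tau^2$. Starting from $\Theta=0$, this can happen at most $2\sqrt k/\tau^2=50k^{3/2}/\eta^2$ times. ∎

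*Proof of the error bound in Theorem 2.* Write $\mathrm{OPT}=\mathrm{OPT}_k(A)$, and apply Lemma 1 to $A$ and to $A'^T$. Then $\mathrm{OPT}_k(C)\le\mathrm{OPT}+2\eta$, and Lemma 8 yields $\|A'-W_CH\|_F\le\mathrm{OPT}+4\eta$.

Let $H'$ be $H$ with its rows of norm below $\eta/k$ set to zero. This changes $W_CH$ by at most $\eta$, so $\mathrm{err}(A,H')\le\mathrm{OPT}+6\eta$. Let $W'$ attain this error, with zero columns at the zero rows of $H'$. Then $W'H=W'H'$ and $\|W'H'\|_F\le1$. By (1), $\|W'\|_F\le k/\eta$.

The non-zero columns of $W_C$ are non-negative unit vectors, and $W_CH^{(j)}$ is the projection of $A'^{(j)}$ onto a cone. Therefore $\|H^{(j)}\|^2\le\|W_CH^{(j)}\|^2\le\pi_j$. It follows that $A\Pi\Pi^TH^T$ and $H\Pi\Pi^TH^T$ are unbiased estimates of $AH^T$ and $HH^T$, each with mean squared Frobenius error at most $1/t$. With probability at least $0.99$, both errors are at most $\zeta$.

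For $U\in\mathbb R^{m\times k}$, put $f(U)=\|A-UH\|_F^2-\|A\|_F^2$ and $\hat f(U)=\|A\Pi-UH\Pi\|_F^2-\|A\Pi\|_F^2$. Then

$$|f(U)-\hat f(U)|\le\zeta\|U\|_F^2+2\zeta\|U\|_F\le2\zeta\|U\|_F^2+\zeta .$$

By the choice of $W$ in line 6,

$$f(W)\le\hat f(W')+2\zeta\|W'\|_F^2+\zeta\le f(W')+4\zeta k^2/\eta^2+2\zeta\le f(W')+\eta^2 .$$

Hence $\|A-WH\|_F\le\mathrm{OPT}+7\eta=\mathrm{OPT}+\epsilon$. ∎

#### Complexity and Success Probability

To sample a column of $A'$ by squared norm, choose a uniform row of $A'$ and sample a position in it. So lines 2 and 5 take $\mathrm{poly}(k/\epsilon)$ queries. Line 3 makes no queries and visits $2^k(kp+1)^{O(k^{3/2}/\epsilon^2)}$ pairs, where $p=\mathrm{poly}(k/\epsilon)$.

A column of $H$ is the solution of a convex quadratic program built from $p$ entries of $A$, with ties broken deterministically. A row of $W$ needs $t$ columns of $H$, $t$ entries of $A$ and one more such program. The three random events each fail with probability at most $0.01$. This completes the proof of Theorem 2.

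## 5 Conclusion

Under randomized ETH, separability gives essentially no worst-case help in approximate factorization to an algorithm that reads only a small fraction of the rows. For a small constant additive error, the time is exponential in $k^{3/2\pm o(1)}$ with or without it. A running time of $\mathrm{poly}(k,\kappa,\log mn)$ therefore needs a further assumption, such as the gap assumption of [CLS+19], even when only an approximate factorization is wanted.

Our hard matrices have a condition number that grows polynomially with $k$, and we have not determined the exponent for bounded $\kappa$. The polylogarithmic factors in the exponent and the optimal dependence on $\epsilon$ also remain open.
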